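# How Robust Can a Discrepancy Be? Exact Total Variation Rates for Discrete Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy-based inference scores each candidate distribution against the data and favours low scores. For discrete outcomes, Knoblauch and Vomfell (2020) use the Total Variation Distance (TVD) to the empirical distribution as a cheap substitute for the estimator of Yatracos. We ask how much accuracy this gives up, and whether another discrepancy could recover it. With $n$ observations on $K$ outcomes, a corrupted fraction $\varepsilon$ and a model of log-size $D$, the Yatracos estimator has error $\sqrt{D/n}+\varepsilon$. First, we find the exact worst-case rate of the plug-in TVD, which can be polynomially slower even on clean data. Second, we show that the best rate over all discrepancies is

$$\sqrt{D/n}+\varepsilon+\sqrt{\varepsilon\log\big(1+\sqrt{K/n}\big)},$$

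and we attain it with an explicit loss that has no tuning parameter. Lastly, we show that on an infinite outcome space, arbitrarily little contamination breaks every discrepancy.

## 1 INTRODUCTION

A common way to protect inference from contaminated data is to replace the negative log likelihood with a robust discrepancy, which is then minimized or used in a generalized posterior (Bissiri et al., 2016). The attraction is that one loss serves every model. At the population level, minimizing the TVD is automatically robust (Donoho and Liu, 1988). Knoblauch and Vomfell (2020) build a Bayesian method for discrete outcomes on this property. They plug the empirical distribution into the TVD, and acknowledge that this is statistically weaker than the estimator of Yatracos (1985).

How much weaker is it, and is the TVD to blame? The Yatracos estimator compares candidates with each other, whereas a discrepancy looks at one candidate at a time. It turns out that this restriction has a price of its own. We make three contributions:

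1. We determine the worst-case rate of the plug-in TVD (Proposition 1).
2. We determine the best rate of any discrepancy, with no assumption on its form (Propositions 2 and 3, Corollary 1). Of the plug-in's three excess terms, two can be removed and one cannot.
3. We show that the obstruction persists under mixture contamination (Proposition 4) and leads to complete failure on infinite outcome spaces (Proposition 5).

Section 2 fixes the setting and reviews earlier work. Section 3 treats the plug-in, Section 4 improves on it, and Section 5 gives the lower bounds. Proofs are sketched in the text and given in full in the Appendix.

## 2 DISCREPANCIES & TESTS

### 2.1 Setting

Let $\mathrm{TVD}(p,q)=\frac12\|p-q\|_1$ for distributions on $\{1,\dots,K\}$. A *model* $\mathcal F$ is a set of at most $M$ distributions, where $M\ge2$. We draw $n$ independent observations from some $p\in\mathcal F$. An adversary who knows $\mathcal F$, $p$ and the sample then replaces at most $k=\varepsilon n$ of them, where $k\le n/2$ is an integer. The resulting counts are $N=(N_1,\dots,N_K)$.

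A *discrepancy* is any function $S(N,q)$. It may depend on all numerical parameters of the problem and on an independent random seed, but not on $\mathcal F$. Its estimate is

$$\widehat q_S=\operatorname*{argmin}_{q\in\mathcal F}S(N,q),$$

with ties broken lexicographically. This covers the likelihood, the $\alpha$-, $\beta$- and $\gamma$-divergences, kernel discrepancies and the plug-in TVD. It also covers posterior draws. For the posterior bootstrap, the seed supplies the Dirichlet weights. For a generalized posterior with uniform prior, it supplies one Gumbel variable per candidate.

Fix $\beta\le1/4$. The *accuracy* $R(S)$ is the infimum of all $\delta$ such that

$$\mathbb P\big(\mathrm{TVD}(\widehat q_S,p)>\delta\big)\le\beta$$

for every model, every $p$ in it and every adversary. We write

$$D=\log(M/\beta),\qquad \Lambda=\log\big(1+\sqrt{K/n}\big).$$

We assume $D\le K$, since otherwise the empirical distribution already attains the optimal rate. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ are universal. All rates are truncated at 1.

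### 2.2 Earlier work

For estimators that may use the model freely, the optimal accuracy is of order

$$\sqrt{D/n}+\varepsilon. \tag{1}$$

It is attained by pairwise comparisons (Yatracos, 1985; Devroye and Lugosi, 2001; Chen et al., 2016; Baraud, 2021). Bousquet et al. (2019) determine the optimal approximation factors. Aiyer et al. (2026) formalize the evaluation of models by scores and by pairwise algorithms, and show that the log likelihood score cannot evaluate the TVD. Our lower bounds apply to all scores.

For the plug-in, the triangle inequality gives accuracy $\sqrt{K/n}+\varepsilon$. Bassetti and Regazzini (2005) study the limit law of minimum TVD estimators, and Jiao et al. (2018) study estimation of the distance itself.

The closest rate we know of arises in tolerant testing. For $K\le n$, Canonne et al. (2022) show that deciding whether one given distribution is $\varepsilon$-close to the truth or $\delta$-far from it requires $\delta\gtrsim K^{1/4}/\sqrt n+\sqrt\varepsilon(K/n)^{1/4}$, up to logarithms. This does not bound discrepancies, which need only order candidates correctly. Indeed, Proposition 2 goes below their threshold.

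## 3 HOW ACCURATE IS THE PLUG-IN?

Without covariates, the loss of Knoblauch and Vomfell (2020) is $S_{\rm TVD}(N,q)=\mathrm{TVD}(N/n,q)$.

**Proposition 1.** *For $\beta=1/10$,*

$$R(S_{\rm TVD})\asymp\frac{(KD)^{1/4}}{\sqrt n}+\Big(\frac Kn\Big)^{3/4}+\sqrt\varepsilon\Big(\frac Kn\Big)^{1/4}+\varepsilon .$$

*Proof sketch.* Sampling noise rounds off the kink of the absolute value. A candidate at a small distance $\delta$ may therefore have an expected excess loss of only $\delta^2\sqrt{n/K}$. This must outweigh fluctuations of size $\sqrt{D/n}$, a bias of size $K/n$ from rare outcomes, and the corruption $\varepsilon$. Each of the three can be the deciding effect. ∎

The first term is the geometric mean of the optimal clean rate $\sqrt{D/n}$ and the rate $\sqrt{K/n}$ obtained by ignoring the model.

## 4 A BETTER DISCREPANCY

To remove the first two terms, we smooth the loss at the scale of the noise and correct its bias. Clipping and recentring residuals is a classical device (Cantoni and Ronchetti, 2001), and Huber-type disparities are studied by Ruckstuhl and Welsh (2001) and Welz (2024). What matters here is the choice of scales. Let

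$$r=\frac nK,\qquad \tau=\frac12\min\Big\{1,\sqrt{K/n}\Big\},\qquad b_t=\tau t+\frac{16}{\tau}.$$

For $s,t\in[0,n]$, let $h_t(x)$ be $x-t$ clipped to $[-b_t,b_t]$, and let $g_t(s)=\mathbb E\,h_t(\mathrm{Bin}(n,s/n))$. Define

$$S^\star(N,q)=\sum_{y=1}^K\int_0^{nq_y}\frac{g_t(t)-h_t(N_y)}{t+r}\,dt. \tag{2}$$

Like the plug-in, this is a sum over outcomes. It does not depend on $\varepsilon$, $M$ or $\beta$.

**Proposition 2.** $R(S^\star)\lesssim\sqrt{D/n}+\varepsilon+\sqrt{\varepsilon\Lambda}$.

*Proof sketch.* On clean data, every candidate at distance $\delta$ has excess loss at least $cn\min\{\delta^2,\tau\delta\}-CD$. Each replaced observation changes this by at most $C\Lambda$. ∎

## 5 CAN ANY DISCREPANCY DO BETTER?

### 5.1 The optimal rate

**Proposition 3.** *Suppose that $k\ge\Lambda$ and $\beta\le1/(4+\Lambda)$. Then every discrepancy satisfies $R(S)\gtrsim\sqrt{\varepsilon\Lambda}$, even for $M=2$.*

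*Proof sketch.* The argument is a form of Condorcet's paradox. We construct one random dataset and a short cycle of candidates. Each consecutive pair, viewed with the data, looks exactly like a two-element model whose first member is the truth. No ranking can put every candidate ahead of its successor. Consecutive candidates differ by small symmetric steps, and the corruption needed to close the cycle is quadratic in the step size. ∎

**Corollary 1.** *Under the conditions of Proposition 3,*

$$\inf_SR(S)\asymp R(S^\star)\asymp\sqrt{D/n}+\varepsilon+\sqrt{\varepsilon\Lambda}.$$

This follows from (1) and Propositions 2 and 3. For $K\le n$, the conditions hold whenever $k\ge1$ and $\beta\le1/5$. Every discrepancy then falls short of (1) for $D/\sqrt{nK}\ll\varepsilon\ll\sqrt{K/n}$, by a factor as large as $(K/D)^{1/4}$.

The result also supports the choice made by Knoblauch and Vomfell: for $K\le n$ and $\varepsilon\gtrsim\sqrt{D/n}+K/n$, the plug-in TVD is rate-optimal among all discrepancies. The table shows the rates for $K=n^{2/3}$ and fixed $D$.

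| | $\varepsilon=0$ | $\varepsilon=n^{-1/2}$ | $\varepsilon=n^{-1/3}$ |
|---|---|---|---|
| Best estimator | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Best discrepancy | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Plug-in TVD | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

The hard instances in Proposition 3 are regression models with a uniform categorical covariate. The lower bound therefore also covers losses that compare conditional distributions.

### 5.2 Mixture contamination

Knoblauch and Vomfell (2020) consider a weaker adversary, who chooses a distribution $Q$ and supplies independent draws from $(1-\varepsilon)p+\varepsilon Q$. Write $R_{\rm mix}$ for the corresponding accuracy.

**Proposition 4.** *If $K\le n$ and $\varepsilon\le1/2$, every discrepancy satisfies $R_{\rm mix}(S)\gtrsim\sqrt\varepsilon\,(K/n)^{1/4}/\log^3n$, even for $M=2$.*

*Proof sketch.* The corrections that close the cycles in Proposition 3 are linear in the likelihood. Polynomial interpolation reproduces them by adding mass only, in the spirit of moment matching (Wu and Yang, 2016). ∎

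### 5.3 Unbounded outcomes

The factor $\Lambda$ diverges with $K$, which suggests that no guarantee survives on $\mathbb N$.

**Proposition 5.** *For all $\varepsilon,\gamma\in(0,1)$ there is an $M$ with the following property. For every $n$ and every discrepancy on $\mathbb N$, there are a model of size at most $M$, a member $p$ and a distribution $Q$ such that, for $n$ independent draws from $(1-\varepsilon)p+\varepsilon Q$,*

$$\mathbb P\big(\mathrm{TVD}(\widehat q_S,p)\ge1-\gamma\big)\ge1-\gamma .$$

*Proof sketch.* We arrange that, given the data, the truth and each nearly disjoint rival have the same distribution. Reverse hypercontractivity, which Mossel et al. (2013) apply to voting paradoxes, then shows that one of boundedly many rivals outranks the truth. ∎

Since $M$ does not depend on $n$, the Yatracos estimator has error $O(\varepsilon)$ on the same instances when $n$ is large.

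## 6 CONCLUSION

The plug-in TVD loses accuracy for two reasons. Its kink and its bias cost accuracy on clean data, and (2) removes both costs. Scoring candidates one at a time costs a further $\sqrt{\varepsilon\Lambda}$, which can only be avoided by letting the criterion depend on the model. These are worst-case statements over finite models, and particular families such as the Poisson may behave better. The exact logarithmic factor under mixture contamination remains open.

## References

Aiyer, S., Mansour, Y., Moran, S. and Shao, H. (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* 180.

Bassetti, F. and Regazzini, E. (2005). Asymptotic distribution and robustness of minimum total variation distance estimators. *Metron* 63.

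Bissiri, P., Holmes, C. and Walker, S. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78.

Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. *J. Amer. Statist. Assoc.* 96.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.* 10.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Donoho, D. and Liu, R. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory* 64.

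Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

Knoblauch, J. and Vomfell, L. (2020). Robust Bayesian inference for discrete outcomes with the total variation distance. arXiv:2010.13456.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

Ruckstuhl, A. and Welsh, A. (2001). Robust fitting of the binomial model. *Ann. Statist.* 29.

Welz, M. (2024). Robust estimation and inference with categorical data. arXiv:2403.11954.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A PROOFS

### A.1 Preliminaries

Let $X$ denote the clean counts. For a candidate $q$, put $\mu_y=np_y$, $\nu_y=nq_y$, $d_y=|\nu_y-\mu_y|$ and $\delta=\mathrm{TVD}(p,q)$. We drop $y$ when considering a single outcome. For weights $a_y>0$, Cauchy–Schwarz applied to $\sum_y d_y^2/(a_y+d_y)$ shows that

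$$\sum_y\min\{d_y^2/a_y,\,d_y\}\le T\quad\Longrightarrow\quad n\delta\lesssim T+\Big(T\sum_ya_y\Big)^{1/2}. \tag{3}$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Suppose each $\xi_y$ is a monotone function of $X_y$. Separating the increasing terms from the decreasing ones and using Cauchy–Schwarz gives

$$\operatorname{Var}\sum_y\xi_y\le2\sum_y\operatorname{Var}\xi_y,\qquad \mathbb E\,e^{\frac12\sum_y\xi_y}\le\prod_y\big(\mathbb E\,e^{\xi_y}\big)^{1/2}. \tag{4}$$

We also recall why (1) is a lower bound for every estimator. Testing two Bernoulli laws gives $\sqrt{\log(1/\beta)/n}$. For large $M$, Fano's inequality on about $\log M\le K$ outcomes gives $\sqrt{\log M/n}$. An outcome of probability $\varepsilon/10$ can be erased with probability at least $0.9$, which gives $\varepsilon$. Under mixture contamination, the last term holds because two laws at distance $\varepsilon$ have a common contaminated version.

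If $n$ or $K$ is bounded, the lower bounds in Propositions 1, 3 and 4 follow from these. In their proofs we therefore take $n$ and $K$ larger than any required constant.

### A.2 Proposition 1

Let $\xi_y=|X_y-\nu_y|-|X_y-\mu_y|$. On clean data, $q$ beats $p$ if $\sum_y\xi_y<0$. Each $\xi_y$ is monotone in $X_y$ and bounded by $d_y$ in absolute value. Moreover, $\mathbb E\xi=\int_\mu^\nu(2\mathbb P(X\le t)-1)\,dt$. With $s^2=\operatorname{Var}X\le\mu$, the Berry–Esseen theorem gives

$$\Big|\mathbb E\xi-\int_0^d(2\Phi(u/s)-1)\,du\Big|\le Cd/s, \tag{5}$$

and the integral is of order $\min\{d^2/s,d\}$.

**Upper bound.** We may assume $K\le n$. Use (5) when $s$ exceeds a large constant, and $\mathbb E\xi\ge d-2s$ otherwise. In both cases,

$$\mathbb E\xi\ge c\min\{d^2/(1+\sqrt\mu),\,d\}-C.$$

Replacing one observation changes $\sum_y\xi_y$ by at most 4. By McDiarmid's inequality and a union bound, with probability at least $1-\beta$ the minimizer satisfies the premise of (3) with $a_y=1+\sqrt{\mu_y}$ and $T=C(K+\sqrt{nD}+k)$. Since $\sum_ya_y\le2\sqrt{nK}$ and $D\le K\le n$, the bound follows.

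**Lower bound.** The terms involving $\varepsilon$ come from (1) and, for $K\le n$, from Proposition 3. For $K>n$, the second term is already of order one. It remains to obtain the first two terms, which we do on clean data.

Both constructions contain $m$ *ordinary* outcomes, with $m$ even, that share a mean $\mu\ge1$. Rivals change each of these means by at most $2d$, where $d\ge1$. By (4) and (5), the ordinary outcomes contribute to $\sum_y\xi_y$ a term with

$$\text{mean}\le Cmd^2/\sqrt\mu,\qquad\text{variance}\le Cmd^2. \tag{6}$$

Let $\eta$ be a small constant, chosen in the first case below.

*Case $K<\eta\sqrt{nD}$.* Here $K\le\eta^2n$, and the first term dominates the second. Let $m$ be the largest even integer at most $K/2$, and let $h=\min\{\lfloor\log_2M\rfloor,m/2\}\asymp D$. Let $p$ have $m$ ordinary outcomes of mean $n/(2m)$ and $h$ pairs of outcomes of mean $n/(4h)$. Put

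$$v=c_0\sqrt{n/h},\qquad d=c_1n^{1/2}h^{1/4}m^{-3/4}.$$

For each nonempty set $I$ of pairs, let $q_I$ change the means in those pairs by $(v,-v)$. It also raises half of the ordinary means by $d$ and lowers the others by $d$, in the same way for every $I$. The resulting model has $2^h\le M$ members, and $\mathrm{TVD}(p,q_I)\ge md/(2n)\asymp(KD)^{1/4}/\sqrt n$.

Choose $c_0$, then $c_1$, then $\eta$ small. This ensures $1\le d\le\mu$. Let $I$ be the set of pairs whose first count is at least $v$ above its mean and whose second is at least $v$ below. By Berry–Esseen and negative association, each pair qualifies with probability at least $1/5$. Hence $|I|\ge h/20$ with probability at least $0.15$.

On that event, the pairs contribute $-2v|I|\le-c_0\sqrt{nh}/10$. By (6), the ordinary outcomes contribute a term with mean at most $Cc_1^2\sqrt{nh}$ and variance at most $Cc_1^2n$. So $q_I$ beats $p$ with probability at least $0.14$.

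*Case $K\ge\eta\sqrt{nD}$.* Now the second term dominates, up to a constant. Let $m$ be the largest even integer at most $\min\{K/2,c_2n\}$. Let $p$ have $m$ rare outcomes of mean $1/4$ and $m$ ordinary outcomes of mean $\mu=n/m-1/4$. The rival $q$ gives the rare outcomes mean zero. It gives the ordinary ones means $\mu+1/4\pm d$, with balanced signs and $d=c_3\mu^{1/4}$.

A rare outcome has $\mathbb E\xi=(1-2\mathbb P(X=0))/4\le-1/8$. Choose $c_3$ so that the mean in (6) is at most $m/16$, and then $c_2$ so that $d\ge1$. The total has mean at most $-m/16$. Its variance is $O(\sqrt{nm})$, which is $o(m^2)$ because $m\gtrsim\sqrt n$. Thus $q$ beats $p$ with probability above $1/2$, while $\mathrm{TVD}(p,q)\gtrsim md/n\asymp(m/n)^{3/4}$. ∎

### A.3 Proposition 2

The clean excess loss is $\sum_y\xi_y$, where

$$\xi=\int_\mu^\nu\frac{g_t(t)-h_t(X)}{t+r}\,dt$$

is monotone in $X$. Put

$$\omega=\min\Big\{\frac{d^2}{\max(\mu,\nu)+r},\ \tau d\Big\},\qquad u=\frac{\nu+r}{\mu+r}.$$

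**Mean.** We have $g_t'(s)=\mathbb E[h_t(Y+1)-h_t(Y)]\ge\mathbb P(|Y-t|\le b_t-1)$, where $Y\sim\mathrm{Bin}(n-1,s/n)$. Since $b_t\ge32$ and $b_t^2\ge64t$, Chebyshev's inequality gives $g_t'(s)\ge1/2$ for $|s-t|\le b_t/2$.

So $g_t(t)-g_t(\mu)$ has the sign of $t-\mu$, and its size is at least $\frac12\min\{|t-\mu|,b_t/2\}$. As $b_t\ge\tau(t+r)$, integration gives $\mathbb E\xi\ge c_0\omega$ for a constant $c_0\le1$.

**Sensitivity.** The increment $h_t(x+1)-h_t(x)$ lies in $[0,1]$. It vanishes unless

$$\frac{(x-17/\tau)_+}{1+\tau}\le t\le\frac{x+17/\tau}{1-\tau}.$$

The integral of $1/(t+r)$ over this range is at most

$$\log\frac{1+\tau}{1-\tau}+\log\Big(1+\frac{34}{\tau r}\Big)\le C\Lambda .$$

Hence $\xi$ is $a$-Lipschitz in $X$ with $a=\min\{|\log u|,C\Lambda\}$.

**Exponential moment.** Reveal the $n$ Bernoulli summands of $X$ one at a time. Each martingale increment of $\xi$ is a centred Bernoulli variable times a predictable factor of size at most $a$. For $0<\gamma\le1/2$, this gives

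$$\log\mathbb Ee^{-\gamma\xi}\le-\gamma c_0\omega+\gamma^2\mu a^2e^{a/2}. \tag{7}$$

Note that $\omega=(\mu+r)\min\{(u-1)^2/\max(u,1),\ \tau|u-1|\}$. Let $\eta=c_0/16$. There are three cases.

- If $K\le n$, then $a\lesssim\min\{|\log u|,\tau\}$, so $\mu a^2e^{a/2}\lesssim\omega$.
- If $K>n$ and $u\ge\eta$, the same conclusion holds, because $\tau=1/2$ and $(\log u)^2e^{|\log u|/2}\lesssim(u-1)^2/\max(u,1)$.
- If $K>n$ and $u<\eta$, define $\nu'$ by $\nu'+r=\eta(\mu+r)$, with corresponding $\xi'$ and $\omega'$. The integrand in (2) is at most 1, since $g_t(t)-h_t(0)\le t$. Therefore $\xi\ge\xi'-\eta(\mu+r)$. As $\omega'\ge(\mu+r)/8\ge\omega/8$, we get $\xi\ge\xi'-c_0\omega'/2$, and the previous case applies to $\xi'$.

In all cases, (7) gives $\mathbb Ee^{-\gamma\xi}\le e^{-c\omega}$ for a small constant $\gamma$.

**Conclusion.** By (4), Markov's inequality and a union bound, with probability at least $1-\beta$ every candidate satisfies $\sum_y\xi_y\ge c\sum_y\omega_y-CD$. Corruption changes the left side by at most $Ck\Lambda$. The minimizer thus has $\sum_y\omega_y\le T=C(D+k\Lambda)$.

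Apply (3) with $T/\tau$ and $a_y=\tau(\max(\mu_y,\nu_y)+r)$, whose sum is at most $3\tau n$. This yields $\delta\lesssim\sqrt{T/n}+T/(\tau n)$. For $K\le n$, the last term is $O(D/\sqrt{nK}+\varepsilon)=O(\sqrt{D/n}+\varepsilon)$. For $K>n$, it is $O(\sqrt{T/n})$ unless the claim is trivial. ∎

### A.4 Two lemmas on cycles

Let $V$ be a finite set of *states*, where each $a\in V$ carries a distribution $P_a$ on a finite set $\mathcal Y$. We use $B$ covariate values, called *blocks*. For $\mathbf a\in V^B$, define $p_{\mathbf a}(x,y)=P_{a_x}(y)/B$.

Let $\lambda=2n/B$. Let $\ell_a(z)$ be the probability of $z\in\mathbb N^{\mathcal Y}$ under independent Poisson counts with means $\lambda P_a(y)$, and write $|z|=\sum_yz_y$.

A *flow* $F$ is a nonnegative weighting of the directed edges $V\times V$, with total mass $|F|$. It is *$m$-cyclic* if it is a nonnegative combination of closed walks of length at most $m$.

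**Lemma 1.** *Let $(F_z)$ be $m$-cyclic flows with $0<\sum_z|F_z|<\infty$. Independently in each block, draw $(a_x,b_x,Z_x)$ with probability proportional to $F_z(a,b)$, and then reset $b_x$ to $a_x$ with probability $1/2$. Let $N$ count a uniform subsample of size $n$ from $Z$, and give $N$ a fixed value if $|Z|<n$. Then, with probability at least $1/m$, a given discrepancy does not rank $p_{\mathbf a}$ strictly ahead of $p_{\mathbf b}$.*

*Proof.* Condition on $Z_x=z$. Choose a closed walk from the decomposition of $F_z$, with probability proportional to its weight times its length $l$. A uniform edge of this walk has law $F_z/|F_z|$.

Start at a uniform position and go round the walk $\lfloor m/l\rfloor$ times, which takes $m'>m/2$ steps. Wait at the start for the other $m-m'$ steps, and apply a uniform cyclic shift of time. With probability $1-m/(2m')$, stay at the start throughout instead. We obtain a closed walk of length $m$ in which every step has the conditional law of $(a_x,b_x)$.

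Doing this independently across blocks gives $\mathbf a^1,\dots,\mathbf a^m,\mathbf a^{m+1}=\mathbf a^1$, where each $(N,\mathbf a^i,\mathbf a^{i+1})$ has the law of $(N,\mathbf a,\mathbf b)$. Given $N$ and the seed, the ranking is a total order. So at least one of the $m$ strict comparisons fails. ∎

We now build a flow that consists mostly of small steps. Fix $J\ge0$. Let $w_j=2^{-j/2}$ for $0\le j<J$, let $w_J=1$, and let $\kappa_j=w_j+\dots+w_J\in[1,5]$.

Draw $s$ uniformly from $2^{-J}\mathbb Z\cap[0,1)$. The *level-$j$ intervals* are obtained by cutting $[0,1]$ at the points of $s+2^{-j}\mathbb Z$. For each level-$j$ interval $I=[a,b]$, put weight $w_j/|I|$ on both $a\to b$ and $b\to a$. Summing over levels and averaging over $s$ defines a flow $\Gamma$ on the grid $2^{-J}\mathbb Z\cap[0,1]$. Level $J$ has mass $2\cdot4^J$, and $|\Gamma|\le10\cdot4^J$.

Write $\Gamma^f(a,b)=\Gamma(a,b)f(a)$. For real numbers $x=(x_{ab})_{a<b}$, let $\langle x\rangle$ be the flow with weight $|x_{ab}|$ on $a\to b$ if $x_{ab}\ge0$, and on $b\to a$ otherwise. Any flow with net rightward weights $x$ equals $\langle x\rangle$ plus a 2-cyclic flow.

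**Lemma 2.** *For each $A\ge1$ there is a linear map $f\mapsto\Delta f$ such that:*

1. *If $f>0$ and $|f'|\le A\min f$, then $\Gamma^f$ is $\langle\Delta f\rangle$ plus a 3-cyclic flow. In particular, $\Gamma^f+\langle-\Delta f\rangle$ is 3-cyclic.*
2. *For all smooth $f$, we have $\|\Delta f\|_1\le CA^2\|f\|_{C^3}$ and $\|\Delta f\|_1\le C4^J\max_{\rm grid}|f|$.*
3. *If $A=3/2$ and $f$ is affine, then $\Delta f$ is $f(0)-f(1)$ times a nonnegative combination of increasing paths from 0 to 1. These have total weight $\kappa_0$ and at most 257 edges each.*

*Proof.* Let $j_0=\min\{J,\lceil2\log_2(10A)\rceil\}$. For $I=[a,b]$, let $\sigma(I)=(f(a)-f(b))/|I|$, and let $\widehat I$ be the interval of the previous level that contains $I$. Give a level-$j$ interval the weight

$$w_j\sigma(I)\ \text{ if } j<j_0,\qquad \kappa_j\sigma(I)\ \text{ if } j=j_0,\qquad \kappa_j\big(\sigma(I)-\sigma(\widehat I)\big)\ \text{ if } j>j_0. \tag{8}$$

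Define $\Delta f$ by summing over levels and averaging over $s$.

For part 1, fix $s$. In $\Gamma^f$, a level-$j$ interval has net rightward weight $w_j\sigma(I)$. For $j_0\le j<J$, consider the closed walk that goes right along the one or two children of $I$ and returns along $I$. Remove it with weight $\kappa_{j+1}|\sigma(I)|$, reversing its direction if $\sigma(I)<0$.

Each interval is used at most twice, each time with weight at most $5A\min f$. Each of its directions has weight at least $2^{j/2}\min f\ge10A\min f$. So the remainder is nonnegative, and its net weights are exactly (8).

For part 2, the second bound follows from (8), since there are $O(2^J)$ intervals in total, each of length at least $2^{-J}$. For the first bound, the levels $j\le j_0$ contribute at most $C2^{j_0}\|f'\|_\infty$, and $2^{j_0}\le200A^2$.

For $j>j_0$, shifting $s$ by $2^{-j}$ modulo 1 preserves its law and the level-$j$ intervals, but switches the neighbour with which $I$ is merged. If $I$ and its neighbours $I_\pm$ have full length, the average of $\sigma(I)-\sigma(\widehat I)$ over the two shifts is

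$$-\tfrac14\big(\sigma(I_-)-2\sigma(I)+\sigma(I_+)\big)=O(4^{-j}\|f'''\|_\infty).$$

At most four other intervals remain, and each contributes $O(2^{-j}\|f''\|_\infty)$. Level $j$ therefore contributes $O(2^{-j}\|f\|_{C^3})$, which is summable.

For part 3, $\sigma\equiv f(0)-f(1)$ and $j_0\le8$. The levels above $j_0$ vanish, and each other level is a path with at most $2^8+1$ edges. ∎

### A.5 Proposition 3

**From flows to an adversary.** We shall construct $m$-cyclic flows of the form

$$F_z(a,b)=\pi(a,b)\,\ell_a(z)+G_z(a,b),$$

where $\pi$ and $G_z$ are flows. Sample as in Lemma 1, recording which summand each block came from. For the first summand set $X_x=Z_x$, and for the second draw $X_x$ afresh from $\ell_{a_x}$.

Given $(\mathbf a,\mathbf b)$, the counts $X$ form a Poisson sample with intensity $2np_{\mathbf a}$. The number of edits $E=\|X-Z\|_1$ is a sum of $B$ independent terms, each with $i$-th moment at most

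$$|\pi|^{-1}\sum_z|G_z|\,\max_a\mathbb E_{Y\sim\ell_a}\|z-Y\|_1^i. \tag{9}$$

Give all points independent uniform marks, shared between the common points of $X$ and $Z$, and keep the $n$ lowest marks in each. From $X$ this yields $n$ independent draws from $p_{\mathbf a}$; if $|X|<n$, use fresh draws instead. If $|X|\ge3n/2$ and $E\le k$, then $N$ is obtained from this sample by at most $k$ replacements. The adversary makes those replacements on this event and does nothing otherwise.

By Lemma 1 and averaging, there is a fixed model $\{p_{\mathbf a},p_{\mathbf b}\}$ on which the error exceeds $\delta$ with probability at least

$$1/m-\mathbb P(E>k)-\mathbb P\big(\mathrm{TVD}(p_{\mathbf a},p_{\mathbf b})\le\delta\big)-e^{-cn}. \tag{10}$$

**Case $\Lambda<1000$.** Take $B=\min\{\lfloor K/2\rfloor,n\}$, so that $\lambda\ge2$, and put $\rho=1/(2\sqrt\lambda)\asymp\Lambda$. The states are the grid points $t$, with $P_t(\pm)=(1\pm\rho t)/2$, and $\pi=\Gamma$. Then

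$$\ell_t(z)=\ell_0(z)(1+\rho t)^{z_+}(1-\rho t)^{z_-}.$$

Let $u(z)=1+\lambda^{-1/2}\|z-(\lambda/2,\lambda/2)\|_1$. Under $\ell_0$, every exponential moment of $u$ is bounded uniformly in $\lambda\ge2$. The first three derivatives of $\log\ell_t(z)$ in $t$ are bounded by

$$\rho|z_+-z_-|+C\rho^2|z|\le Cu(z).$$

So Lemma 2 applies to $f(t)=\ell_t(z)$ with $A=e^{Cu(z)}$. Taking $G_z=\langle-\Delta f\rangle$ gives $m=3$ and $|G_z|\le e^{Cu(z)}\ell_0(z)$. In particular, $\sum_z|G_z|\le C$.

Since $\mathbb E_{Y\sim\ell_t}\|z-Y\|_1\le C\sqrt\lambda\,u(z)$, (9) gives $\mathbb EE\le Cn\rho4^{-J}$. Let $J\ge0$ be minimal such that this bound is at most $k/100$.

A constant fraction of the total mass lies on level $J$. By Hoeffding's inequality, with probability at least $1-e^{-cB}$,

$$\mathrm{TVD}(p_{\mathbf a},p_{\mathbf b})\gtrsim\rho2^{-J}\asymp\min\{\rho,\sqrt{\varepsilon\rho}\}.$$

Thus (10) exceeds $1/4$ for $\delta$ of this order. This proves the claim for $\varepsilon\le\rho$. For $\varepsilon>\rho$, it follows from (1).

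**Case $\Lambda\ge1000$.** Take $L=\lfloor\Lambda/1000\rfloor$ and $B=2nL$, so that $\lambda=1/L$. Let $\mathcal Y$ be the leaves of a binary tree of depth $L$. This uses $2nL2^L\le K$ outcomes.

For a node $v$, let $|v|$ be its depth, $v^-$ its parent and $U_v$ the uniform law on the leaves below it. Define

$$P_{\rm root}=U_{\rm root},\qquad P_v=\tfrac12(U_v+P_{v^-}).$$

Since $P_{v^-}\ge U_{v^-}/2$, we have $P_v/P_{v^-}\in[1/2,5/2]$. Considering the leaves below the sibling of $v$ shows that $\mathrm{TVD}(P_v,P_{v^-})\ge1/8$.

Join each non-root $v$ to $v^-$ by a copy of the grid, with states $(1-t)P_v+tP_{v^-}$. On this segment, let $\pi$ be $2^{-|v|}$ times the sum of $\Gamma$ and an extra edge $0\to1$ of weight $\kappa_0$. Then $|\pi|\asymp L4^J$. Write $f(t)$ for the likelihood of $z$ along the segment.

Suppose first that $|z|\le1$. Then $f$ is affine, $|f'|\le\frac32\min f$ and $2f(0)\ge f(1)$. Apply Lemma 2. If its paths point from 1 to 0, close them using part of the extra edge. Apart from a 258-cyclic flow, what remains is a combination of paths from $v$ to $v^-$, each with at most 257 edges, of total weight

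$$2^{-|v|}\kappa_0\big(2f(0)-f(1)\big).$$

For $z=0$, this equals $\kappa_0e^{-\lambda}2^{-|v|}$. For a single observation $y$, the identity $2P_v-P_{v^-}=U_v$ shows that it equals $\kappa_0\lambda e^{-\lambda}2^{-L}$ if $y$ lies below $v$, and zero otherwise. In both cases the paths join into leaf-to-root paths of total weight $\kappa_0\ell_{\rm root}(z)$. Let $G_z$ close each of these by one edge from the root to its leaf.

Now suppose that $|z|=i\ge2$. Then $f/f(1)$ is a product of $i$ affine functions with values in $[1/2,5/2]$. So Lemma 2 applies with $A=C^i$, and $\|f\|_{C^3}\le C^if(1)$. On each segment, let $G_z$ consist of $2^{-|v|}\langle-\Delta f\rangle$ and the reverse of the flow on the extra edge.

All $F_z$ are now $m$-cyclic with $m=258L$. The sum $\sum_{|z|=i}|G_z|$ is at most $5\lambda^i$ for $i\le1$, and at most $L(C\lambda)^i/i!$ for $i\ge2$. Because $L\lambda=1$,

$$\sum_z|G_z|\le C,\qquad\sum_z|G_z|\,(|z|^2+\lambda)\le C\lambda.$$

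By (9), the mean and variance of $E$ are at most $Cn/(L4^J)$. Let $J\ge0$ be minimal such that this bound is at most $k/400$. Since $m\le\Lambda\le k$, Chebyshev's inequality gives $\mathbb P(E>k)\le1/(100m)$.

As before, with probability at least $1-e^{-cB}$ we have

$$\mathrm{TVD}(p_{\mathbf a},p_{\mathbf b})\gtrsim2^{-J}\asymp\min\{1,\sqrt{\varepsilon L}\}.$$

As $m\le n$ and $n$ is large, (10) is at least $0.97/m>1/\Lambda>\beta$. ∎

### A.6 Proposition 4

Keep $B,\lambda,\rho$ and $u$ from the first case of A.5. By (1), we may assume $1/n\le\varepsilon\le\rho$.

For $\theta\in[-1,1]^2$, let $\mathcal L_\theta$ be the law of two independent Poisson counts with means $\frac\lambda2(1+\rho\theta_\pm)$. Put $d=\lceil C_1\log n\rceil$ and $h=d^{-2}$. The states are again grid points, now with $\ell_t=\mathcal L_{(ht,-ht)}$. Let $J$ be minimal with $4^J\ge C_2d^2\rho/\varepsilon$. We choose $C_2$ large, and then $C_1$ large.

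**Interpolation.** A direct computation gives

$$\sum_z\frac{\mathcal L_\theta(z)\mathcal L_{\theta'}(z)}{\mathcal L_0(z)}=e^{\theta\cdot\theta'/8}.$$

Hence the Taylor coefficients of $\mathcal L_\theta/\mathcal L_0$ in $\theta$ are orthogonal under $\mathcal L_0$. The Taylor polynomial of degree $d$ therefore approximates $\mathcal L_\theta$ with $\ell^1$ error at most $(\sum_{i>d}4^{-i}/i!)^{1/2}\le2^{-d}$.

Choose $d+1$ nodes in $[h,1]$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by 1 on $[h,1]$. By Chebyshev's growth bound, they are bounded by $C$ on $[-h,1]$. By Markov's polynomial inequality, their derivatives of order $j\le3$ are bounded there by $Cd^{2j}$.

Let $\theta_i\in[h,1]^2$ be the $(d+1)^2$ product nodes, and let $\phi_i(t)$ be the product Lagrange polynomials evaluated at $(ht,-ht)$. Then $\|\phi_i\|_{C^3}\le C$. Interpolation reproduces the Taylor polynomial, so $\widetilde\ell_t=\sum_i\phi_i(t)\mathcal L_{\theta_i}$ satisfies

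$$\sum_z|\ell_t(z)-\widetilde\ell_t(z)|\le Cd^22^{-d}. \tag{11}$$

**Closing the cycles.** If $u(z)\le d^2$, then $|\partial_t\log\ell_t(z)|\le Chu(z)\le C$. So Lemma 2 applies to all such $z$ with one constant $A$, and hence with one map $\Delta$. Define

$$F_z=\Gamma^{\ell_\cdot(z)}+H_z+G_z,\qquad H_z=\sum_i\mathcal L_{\theta_i}(z)\langle-\Delta\phi_i\rangle.$$

If $u(z)\le d^2$, let $G_z=\langle\Delta(\widetilde\ell_\cdot(z)-\ell_\cdot(z))\rangle$. Otherwise, let $G_z$ be the reverse of the first two summands. In either case $F_z$ is 3-cyclic.

By Lemma 2, $\sum_z|H_z|\le Cd^2\le4^J$. The exponential moments of $u$ are also bounded under every $\mathcal L_\theta$. Together with (11) and Lemma 2, this gives

$$\sum_z|G_z|\le C8^Jd^22^{-d}+C4^Je^{-d^2}\le n^{-2}.$$

**The contamination.** Sample as in Lemma 1, recording the summand and the index $i$ in each block. With probability at least $0.99$, no block comes from $G$. Redraw the counts of any that do from $\ell_{a_x}$.

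Given the states and these records, the counts are Poisson with intensity $2n(p_{\mathbf a}+e)$. Here $e\ge0$, because $\theta_i\in[h,1]^2$. Moreover, $\mathbb E\|e\|_1\le C\rho d^24^{-J}\le\varepsilon/100$. If $\|e\|_1\le\varepsilon$, the subsample consists of independent draws from

$$\frac{p_{\mathbf a}+e}{1+\|e\|_1}\ge(1-\varepsilon)p_{\mathbf a},$$

which is an admissible mixture.

Finally, with probability at least $1-e^{-cB}$ we have $\mathrm{TVD}(p_{\mathbf a},p_{\mathbf b})\gtrsim\rho h2^{-J}\asymp\sqrt{\varepsilon\rho}/d^3$. By averaging, some fixed instance has an error of this order with probability at least $1/3-0.02-e^{-cB}-e^{-cn}>1/4$. ∎

### A.7 Proposition 5

We use the following result of Mossel et al. (2013). Let $\mu$ be a product measure on a finite space, and let $T_\alpha$ resample each coordinate independently with probability $\alpha$. Then $\|T_\alpha f\|_{s'}\ge\|f\|_s$ for $f\ge0$ whenever $s'<s<1$ and $1-\alpha\le(1-s)/(1-s')$. Taking $s=-s'=\alpha/2$ gives

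$$\mathbb E_\mu\big[(T_\alpha1_A)^{-\alpha/2}\big]\le1/\mu(A). \tag{12}$$

**Construction.** Fix integers $L\ge4/\varepsilon$ and $b\ge4/\gamma$, and let $\eta=\min\{\varepsilon/(2L),\gamma/8\}$. States are strings of length at most $L$ over $b$ letters, with prior $\pi(v)=b^{-|v|}/(L+1)$. Let $U_v$ be uniform on the strings of length $L$ that extend $v$.

For a vector $\mathbf v$ of $B$ states, let $p_{\mathbf v}$ choose a block $x$ uniformly among those with $v_x\ne\emptyset$, and then draw $y\sim U_{v_x}$. Assign some further distribution to the all-empty vector. We identify the pairs $(x,y)$ with integers.

Independently in each block, draw $v\sim\pi$ and proceed as follows.

- If $v\ne\emptyset$, obtain $w$ by deleting its last letter. The data in this block follow $U_v$ with probability $(1-\eta)^{L+1-|v|}$, and $U_\emptyset$ otherwise.
- If $v=\emptyset$, let $w$ be a uniform string of length $L$. The data in this block follow $U_w$.

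Then $w\sim\pi$ as well. Observations choose their block uniformly, and the truth is $p_{\mathbf v}$. A rival $\mathbf v'$ is obtained from $\mathbf w$ by redrawing each coordinate from $\pi$ with probability $\eta$. Call this kernel $T$. We draw $M-1$ rivals independently given $\mathbf w$.

For fixed $M$ and $n$, the following hold with probability tending to one as $B\to\infty$:

- The observations fall in distinct blocks.
- Every candidate has at most $\varepsilon B/2$ empty states.
- Every rival has at most $2\eta B$ redrawn coordinates.

On this event, the data law is at least $(1-\eta)^L(1-\varepsilon/2)p_{\mathbf v}\ge(1-\varepsilon)p_{\mathbf v}$, so it is an admissible mixture. Each rival gives mass at most $2/b+4\eta\le\gamma$ to the support of $p_{\mathbf v}$. It remains to show that a rival wins.

**Truth and rivals have the same posterior.** Consider one observation $y$ in a block. Its marginal law is $U_\emptyset$. Given $w$, it follows $U_w$ with probability $(1-\eta)^{L-|w|}$, and $U_\emptyset$ otherwise. Given $v'$, it therefore follows $U_{v'}$ with probability $(1-\eta)^{L+1-|v'|}$, and $U_\emptyset$ otherwise. Thus $(v',y)$ and $(v,y)$ have the same law.

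Now condition on the seed and on a sample with distinct blocks. The truth and each rival have the same product law $\mu$, and $\mu_x\le b^L\pi$ by Bayes' rule. With $\alpha=\eta b^{-L}$, each coordinate kernel satisfies $T_x(w,\cdot)\ge\alpha\mu_x$. Hence $T=T'T_\alpha$, where the product kernel with factors $T'_x=(T_x-\alpha\mu_x)/(1-\alpha)$ maps the conditional law of $\mathbf w$ to $\mu$.

**A rival wins.** Order the state vectors by the discrepancy, and let $A$ be the shortest initial segment with $\mu(A)\ge\gamma$. The truth strictly precedes the last element of $A$ with probability less than $\gamma$.

By Jensen's inequality and (12), $\mathbb E[(T1_A(\mathbf w))^{-\alpha/2}]\le1/\gamma$. So $T1_A(\mathbf w)\ge\gamma^{4/\alpha}$ with probability at least $1-\gamma$. Take

$$M-1=\lceil\gamma^{-4/\alpha}\log(1/\gamma)\rceil,$$

which depends only on $\varepsilon$ and $\gamma$. Then some rival lies in $A$ with probability at least $1-2\gamma$.

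For large $B$, it follows that with probability at least $1-4\gamma$ the instance is admissible and the minimizer is at distance at least $1-\gamma$ from the truth. Averaging gives a fixed instance with this property, and replacing $\gamma$ by $\gamma/4$ proves the claim. ∎
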